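# A four-thirds law for reproducible random round-off errors on a stable limit cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the round-off errors of different time steps are independent and unbiased, a one-step method with step size $h$ and precision $\epsilon$ accumulates an error of size $\epsilon\sqrt{T/h}$ near a stable limit cycle. We prove that this law breaks down once equal states are required to round equally. The setting is a smooth autonomous ODE in $\mathbb R^N$ with an exponentially stable cycle, solved on a fixed-point grid. The rounding errors are random, bounded and nondegenerate, have mean zero and constant isotropic covariance, and are independent for distinct states. For a typical constant step size of order $\epsilon^\gamma$, $0<\gamma<2/(3N-3)$, the computed solution becomes periodic after order $\epsilon^{-2/3}$ steps. From then until it saturates, the round-off error has exact order $\epsilon^{4/3}T/h$ in probability. We identify the limit law in terms of Brownian motion on a random torus. We also show that a counter with $K\le\epsilon^{-2+\eta}$ states, $\eta>0$, reduces the drift only by a factor $K^{1/3}$.

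## 1 Introduction

Let $u$ solve the autonomous initial value problem

$$\dot u(t)=f(u(t)),\qquad u(0)=u_0, \tag{1}$$

where $f:\mathbb R^N\to\mathbb R^N$ is smooth and $N\ge2$, and suppose that $u$ approaches a stable limit cycle. We ask for how long the round-off errors of a one-step method can go on cancelling in the way that independent errors do.

The statistical theory of such errors goes back to Brouwer [2] and Henrici [11]; see also [18]. Kehlet and Logg [12, Theorem 3] give it an a posteriori form. Treating the errors of different steps as uncorrelated, they bound the root mean square round-off error by $CS_{C_2}(T)\,\epsilon/\sqrt h$, where the stability factor $S_{C_2}$ is an $L^2$ norm of a dual solution. They use such bounds to assess *computability*, the length of time for which a given precision suffices. One of their two examples is the Van der Pol oscillator. Near a stable cycle, the dual problem linearised along $u$ has bounded solutions, so $S_{C_2}(T)=O(\sqrt T)$. This suggests that round-off is harmless until $T\approx h\epsilon^{-2}$. Faster growth is known to occur when the errors are biased, for instance by rounded coefficients [10].

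A separate line of work starts from the fact that a deterministic iteration on a finite set ends in a cycle. For chaotic attractors of dimension $d$, comparison with a random map predicts cycles of length $\epsilon^{-d/2}$ [6, 15]. Recent work [1] examines the consequences for computed statistics. Closest to our setting, Miernowski [17] studies the cycle lengths of discretised circle homeomorphisms under ordinary rounding; see also [8].

Here we combine the two points of view. The errors remain random and unbiased, but each is attached to a *state* instead of a *time*. We determine when the square-root law ends and what replaces it, with matching lower and upper bounds. To our knowledge, neither the exponents $2/3$ and $4/3$ nor the limit law have been obtained before for round-off errors. Like Theorem 3 of [12], the results concern a random model. They are not theorems about IEEE round-to-nearest arithmetic.

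## 2 Main result

We assume that $f\in C^\infty$ has a periodic orbit $\Gamma$ of minimal period $P$, that its $N-1$ nontrivial Floquet multipliers have modulus less than one, and that $u_0$ lies in its basin. The method is a map $\Psi_h$ of order $r\ge1$, smooth in $h$ and in the state. Every Runge–Kutta method qualifies. Its output in exact arithmetic is $\bar U_n=\Psi_h^n(u_0)$.

States are stored on the grid $\epsilon\mathbb Z^N$. Rounding is described by random vectors $\operatorname{rd}(y)\in\mathbb Z^N$, whose laws depend measurably on $y\in\mathbb R^N$ and satisfy

$$\mathbb E\operatorname{rd}(y)=y,\qquad \operatorname{Cov}\operatorname{rd}(y)=\kappa^2I,\qquad \|\operatorname{rd}(y)-y\|\le C_0, \tag{2}$$

$$\mathbb P(\operatorname{rd}(y)=k)\ge c_0\quad\text{for all }k\in\mathbb Z^N\text{ with }\|k-y\|_\infty\le 5/4, \tag{3}$$

with positive constants $\kappa,c_0,C_0$. Condition (2) is the counterpart on a grid of the $\pm\epsilon$ model in [12].

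An example is rounding with triangular dither [5]. Independently in each coordinate, it sends $k+d$, where $k\in\mathbb Z$ and $|d|\le\frac12$, to $k-1$, $k$, $k+1$ with probabilities $\frac12(\frac12-d)^2$, $\frac34-d^2$, $\frac12(\frac12+d)^2$. Here $\kappa=\frac12$.

Let $K\ge1$ be an integer. For each $j\in\{0,\dots,K-1\}$ and each grid point $x$, draw *once* an independent copy $F_j(x)$ of $\epsilon\operatorname{rd}(\Psi_h(x)/\epsilon)$. The computed solution is

$$U_{n+1}=F_{n\bmod K}(U_n),$$

where $U_0$ is a grid point nearest to $u_0$. The main case is $K=1$, in which equal inputs give equal outputs. General $K$ describes stochastic rounding driven by an ideal hash of the state and a counter. Independent errors correspond to $K=\infty$.

We fix $\eta>0$ and let $\epsilon\to0$, with $h_0=h_0(\epsilon)$ and $K=K(\epsilon)$ subject to

$$\epsilon^{\frac{2}{3(N-1)}-\eta}\le h_0\le\epsilon^{\eta},\qquad 1\le K\le\epsilon^{-2+\eta}. \tag{4}$$

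The step size $h$ is drawn uniformly from $[h_0,2h_0]$ and then kept constant. For nonnegative random variables, $X\lesssim Y$ means that $\limsup_{\epsilon\to0}\mathbb P(X>AY)\to0$ as $A\to\infty$. We write $X\asymp Y$ if both $X\lesssim Y$ and $Y\lesssim X$.

Theorem 2 shows that the round-off error at time $T=Mh$ satisfies

$$\|U_M-\bar U_M\|\asymp \epsilon\sqrt{\frac Th}+\frac{\epsilon^{4/3}}{K^{1/3}}\,\frac Th ,$$

provided that $Mh_0\ge\log^3(1/\epsilon)$ and the right-hand side tends to zero. The first term is that of [12]. The second takes over after order $(K/\epsilon)^{2/3}$ steps. Theorem 1 gives the limit law of the transition. Theorem 3 shows that accuracy is lost by time of order $hK^{1/3}\epsilon^{-4/3}$, whatever the order of the method.

The exponents have a simple explanation. Take $K=1$. After $n$ steps, the points visited along $\Gamma$ are about $1/n$ apart, and round-off has displaced them by about $\epsilon\sqrt n$. A state can first be repeated when these lengths agree, at $n\approx\epsilon^{-2/3}$. The same errors then recur for ever, and their average is about $\epsilon/\sqrt n=\epsilon^{4/3}$. The main task is to show that a repetition, exact in all $N$ coordinates, does occur as soon as it is possible.

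## 3 Error analysis

Below, $c$ and $C$ denote positive constants that depend only on the problem, the method, the constants in (2) and (3), and $\eta$. We take $\epsilon$ sufficiently small. In Lemmas 1–6, the step size $h\in[h_0,2h_0]$ is deterministic and the estimates are uniform in it. The distance to the nearest integer is written $|\cdot|_{\mathbb T}$.

Let $u_\Gamma$ be a solution on $\Gamma$, and let $z$ be the periodic solution of the dual problem

$$-\dot z=f'(u_\Gamma)^{\top}z,\qquad \langle z,f(u_\Gamma)\rangle=1/P .$$

The scales of time and phase are $L$ and $s$, where

$$\sigma^2=\frac{\kappa^2}{P}\int_0^P\|z\|^2\,dt,\qquad L=\Big(\frac{K}{\sigma\epsilon}\Big)^{2/3},\qquad s=\sigma\epsilon\sqrt L=\frac KL .$$

Thus $s/L=(\sigma\epsilon)^{4/3}K^{-1/3}$. We also put $R=h^{-1/2}$, $\ell=\log(1/\epsilon)$ and $\beta=N-2+\eta$. By (4), $R^{N-1}\le\epsilon^{-1/3+\eta/2}$ and $R\le\epsilon^{-1/3}$, and

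$$\epsilon/h\to0,\qquad s\to0,\qquad hL\ge c\epsilon^{-\eta},\qquad R^{1+\beta}\le C\epsilon^{\eta/6}\sqrt L. \tag{5}$$

We begin with standard coordinates near the cycle.

**Lemma 1 (Phase and distance).** *There is a compact neighbourhood $\Omega$ of $\Gamma\cup\{u_0\}$ with the following properties. For small $h$, there are a closed curve $\Gamma_h$, a number $\alpha=h/P+O(h^{r+1})$, and functions $\theta:\Omega\to\mathbb R/\mathbb Z$ and $V:\Omega\to[0,\infty)$, all smooth in $h$ and in the state. The set $\Psi_h(\Omega)$ has distance at least $ch$ from the complement of $\Omega$. With $d(x)=\operatorname{dist}(x,\Gamma_h)$, we have $cd^2\le V\le Cd^2$, $\|\nabla\theta\|\ge c$, and*

$$\theta(\Psi_hx)=\theta(x)+\alpha+O(\epsilon^2),\qquad V(\Psi_hx)\le(1-ch)V(x)+C\epsilon^2, \tag{6}$$

$$c\,|\theta(x)-\theta(y)|_{\mathbb T}\le\|x-y\|\le C\big(|\theta(x)-\theta(y)|_{\mathbb T}+d(x)+d(y)\big). \tag{7}$$

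*At $h=0$, the curve is $\Gamma$, the function $\theta$ is the asymptotic phase of (1), and $\nabla\theta(u_\Gamma)=z$.*

*Proof.* Take for $\Omega$ a large sublevel set of a smooth proper Lyapunov function on the basin of $\Gamma$ [20]. The field points strictly inwards on $\partial\Omega$, which gives the claim about $\Psi_h(\Omega)$.

By backward error analysis [9, Chapter IX], there is a field $f_h=f+O(h^r)$, polynomial in $h$, whose flow $\varphi^h_t$ satisfies $\Psi_h=\varphi^h_h+O(h^m)$ near $\Omega$. We fix $m\ge2/\eta$, so that this remainder is $O(\epsilon^2)$.

The cycle persists as a cycle $\Gamma_h$ of $f_h$, with period $P_h=P+O(h^r)$, and attracts $\Omega$ at a uniform exponential rate. Its asymptotic phase $\theta$ satisfies $\theta\circ\varphi_t^h=\theta+t/P_h$ and is jointly smooth in $h$ and the state; see [4, 7], with $h$ adjoined as a constant variable. Set $\alpha=h/P_h$. The first part of (6) follows. Differentiating the identity for $\theta$ gives $\langle\nabla\theta,f_h\rangle=1/P_h$ and the dual equation. Since $\theta$ is Lipschitz and maps $\Gamma_h$ diffeomorphically onto $\mathbb R/\mathbb Z$, we obtain (7).

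Finally, let $V_0$ be smooth, equal to $d^2$ near $\Gamma_h$ and positive elsewhere. Choose $T_0$ with $V_0\circ\varphi^h_{T_0}\le V_0/2$, and put $V=\int_0^{T_0}V_0\circ\varphi_t^h\,dt$. Then $V$ is comparable to $d^2$, and its derivative along $f_h$ is at most $-V_0/2\le-cV$. This gives the second part of (6). ∎

Since $\epsilon=o(h)$, all computed solutions stay in $\Omega$. Let $\nu$ be the first time at which the pair $(n\bmod K,U_n)$ repeats, and let $q\in K\mathbb Z$ be the period, so that $U_\nu=U_{\nu-q}$. Lift $\theta(U_n)$ to a real sequence $\Theta_n$ with increments $O(h)$. Define the *phase error* and the number of revolutions in one period by

$$\xi_n=\Theta_n-\Theta_0-n\alpha,\qquad p=\Theta_\nu-\Theta_{\nu-q}\in\mathbb Z .$$

Then

$$\xi_{n+q}=\xi_n+p-q\alpha\qquad(n\ge\nu-q). \tag{8}$$

The *free chain* is the Markov chain $X_{n+1}=\Psi_h(X_n)+\epsilon\zeta_{n+1}$ on $\Omega\cap\epsilon\mathbb Z^N$ that uses a fresh rounding at every step. No value $F_j(x)$ is used twice in producing $U_0,\dots,U_\nu$. We may therefore assume that $U_n=X_n$ for $n\le\nu$. By (6), the phase error $\xi^X$ of the free chain satisfies

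$$\xi^X_{n+1}-\xi^X_n=\epsilon\langle\nabla\theta(\Psi_hX_n),\zeta_{n+1}\rangle+O(\epsilon^2). \tag{9}$$

We measure distance from the cycle by $w=(1+hV/\epsilon^2)^{1/2}$, so that $d\le C\epsilon Rw$.

**Lemma 2 (Confinement).** *There is $c_1>0$ such that, from every starting point and for all $n,y\ge0$,*

$$\mathbb P\big(w(X_n)>e^{-c_1hn}w(X_0)+C+y\big)\le e^{-cy^2}. \tag{10}$$

*Put $n_1=\lceil R^2\ell/c_1\rceil$. With probability $1-o(1)$, we have $w(X_n)\le\ell$ for all $n_1\le n\le\epsilon^{-2}$. Also $w(\bar U_n)\le C$ for $n\ge n_1$. Every sequence in $\Omega$ with $\|x_{n+1}-\Psi_h(x_n)\|\le C_0\epsilon$ satisfies*

$$d(x_n)\le C(e^{-c_1hn}+\epsilon/h). \tag{11}$$

*Proof.* Since $\|\nabla V\|\le C\sqrt V$, we have $\|\nabla w\|\le C\sqrt h/\epsilon$ and $\|\nabla^2w\|\le Ch/\epsilon^2$. By (6) and Taylor's formula,

$$w(X_{n+1})\le(1-c_1h)w(X_n)+Ch+\chi_{n+1},\qquad \chi_{n+1}=\epsilon\langle\nabla w(\Psi_hX_n),\zeta_{n+1}\rangle .$$

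Hence

$$w(X_n)\le e^{-c_1hn}w(X_0)+C+\sum_{k=1}^n(1-c_1h)^{n-k}\chi_k .$$

The $\chi_k$ are martingale differences bounded by $C\sqrt h$, so Azuma's inequality gives (10). The second claim follows from $w\le1/\epsilon$ and a union bound. The last display also holds for deterministic errors. For $\bar U$ the sum vanishes, and in general it is at most $CR$, which gives (11). ∎

**Lemma 3 (Phase diffusion).** *Suppose that $hM\to\infty$ and $\epsilon^2M\to0$. For any starting points, the linearly interpolated process $\xi^X_{Mt}/(\sigma\epsilon\sqrt M)$ converges in law, locally uniformly, to standard Brownian motion.*

*Proof.* Over $O(M)$ steps, the remainders in (9) sum to $o(\epsilon\sqrt M)$. The main terms are martingale differences of size $O(\epsilon)$, with conditional variances $\epsilon^2\kappa^2\|\nabla\theta(\Psi_hX_n)\|^2$.

By (11), the chain is within $o(1)$ of $\Gamma$ from time $\sqrt{M/h}=o(M)$ on. By Gronwall's inequality, on every later block of $\lfloor P/h\rfloor$ steps it stays within $o(1)$ of an exact solution on $\Gamma$. The block averages of $\kappa^2\|\nabla\theta\|^2$ therefore tend uniformly to $\sigma^2$. The martingale invariance principle [3, Theorem 7.1.4] now applies. ∎

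We next show that two independent free chains $X,X'$ with nearly equal phases are likely to meet exactly. Put $D_n=(X_n-X_n')/\epsilon\in\mathbb Z^N$. The first step uses a radial test function, in the manner of Lamperti [14].

**Lemma 4.** *Fix $A\ge1$ and put $\rho=AR\sqrt{\log\ell}$. If $\|D_0\|\le\rho$, then $D$ reaches $0$ before $\|D\|\ge2\rho$ with probability at least $R^{-\beta}\ell^{-C_A}$, where $C_A$ is independent of $\epsilon$.*

*Proof.* We have $D_{n+1}=D_n+e_n+\zeta_{n+1}-\zeta'_{n+1}$, where $e_n$ is determined by the present states and $\|e_n\|\le C_1h\|D_n\|$. While $\|D_n\|<2\rho$, this gives $\|e_n\|\le1/4$.

Write $v=\Psi_h(X_n)/\epsilon$ and $v'=\Psi_h(X'_n)/\epsilon$. Choose $k_i=\lfloor v_i\rfloor$ if $D_{n,i}\ge0$ and $k_i=\lceil v_i\rceil$ otherwise, and put $k_i'=k_i-D_{n,i}+\operatorname{sgn}D_{n,i}$. Then

$$|k_i'-v_i'|=|k_i-v_i+\operatorname{sgn}D_{n,i}+e_{n,i}|\le5/4 .$$

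By (3), with probability at least $c_0^2$ every nonzero coordinate of $D$ moves one unit towards zero and the other coordinates stay zero. It therefore suffices to reach a ball $\|D\|<y_0$ of fixed radius. The same observation shows that $D$ almost surely leaves the annulus $y_0\le\|D\|<2\rho$.

Let $\lambda=C_1/\kappa^2$ and define

$$g(x)=G(\|x\|),\qquad G(y)=\int_y^{2\rho}t^{-\beta-1}e^{-\lambda ht^2}\,dt .$$

For $D_n$ in the annulus, write $y=\|D_n\|$ and $\phi=1/y+hy$. Then

$$\kappa^2\Delta g+\langle\nabla g,e_n\rangle\ge|G'(y)|\Big(\frac{\kappa^2(\beta+2-N)}{y}+C_1hy\Big)\ge c|G'(y)|\phi .$$

Take $y_0\ge4C_0+2$, which is at least twice the largest jump of $D$. Within one jump of $D_n$, we have $\|\nabla^2g\|\le C|G'(y)|\phi$ and $\|\nabla^3g\|\le C|G'(y)|\phi^2$. Also $\|e_n\|\le C\phi$. Taylor's formula and (2) give

$$\mathbb E\big[g(D_{n+1})-g(D_n)\mid X_n,X'_n\big]\ge|G'(y)|(c\phi-C\phi^2).$$

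Since $\phi\le1/y_0+2h\rho$ and $h\rho\to0$, this is nonnegative if $y_0$ is a large constant.

On leaving the annulus, $g\le C$ on the inner side and $g\le0$ on the outer side. By optional stopping, the probability of leaving on the inner side is at least

$$cG(\rho)\ge c\rho^{-\beta}e^{-4\lambda h\rho^2}.$$

As $h\rho^2=A^2\log\ell$, the lemma follows. ∎

**Lemma 5 (Meeting).** *Fix $\delta,t>0$. Uniformly over starting points with $|\theta(X_0)-\theta(X_0')|_{\mathbb T}\le\delta s$,*

$$\mathbb P(X_n\ne X_n'\text{ for all }n\le tL)\le C(\delta^2/t)^{1/3}+o(1).$$

*The same bound holds for the total variation distance between the laws of $(X_n)_{n\ge tL}$ and $(X'_n)_{n\ge tL}$.*

*Proof.* Let $\epsilon Y_n$ be the difference of the lifted phases, with the lifts chosen so that $|Y_0|\le\delta\sigma\sqrt L$. By (9), the increments of $Y$ are bounded, have conditional mean $O(\epsilon)$, and have conditional variance at least $c$. Since $n_1=o(L)$ by (5),

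$$\mathbb E|Y_{n_1}|\le(\delta\sigma+o(1))\sqrt L .$$

Put $H=(\delta t)^{1/3}\sqrt L$. Let $S$ be the first time $n\ge n_1$ at which one of the following occurs:

1. $X_n=X'_n$;
2. $\max(w(X_n),w(X'_n))>\ell$;
3. $n=\lfloor tL\rfloor$;
4. $|Y_n|\ge H$.

Case 2 has probability $o(1)$ by Lemma 2. Between times $n_1$ and $S$, the conditional mean increment of $Y^2$ is at least $c-C\epsilon H\ge c/2$. Thus $\mathbb E(S-n_1)\le CH^2$, and case 3 has probability at most $CH^2/(tL)=C(\delta^2/t)^{1/3}$.

To bound case 4, we introduce *trials*. A trial begins whenever $n_1\le n<S$, $|Y_n|\le R$, and no trial is in progress. It first runs for $n_2=\lceil c_1^{-1}R^2\log\ell\rceil$ steps. If $\|D\|\le\rho$ at that point, it continues until $D=0$ or $\|D\|\ge2\rho$. Otherwise it ends. A trial may extend beyond $S$.

At the start of a trial, both values of $w$ are at most $\ell$. By (10) and Chebyshev's inequality, with probability at least $1/2$ both are at most $C$ after $n_2$ steps, and $|Y|\le C\sqrt{n_2}$. Then (7) gives $\|D\|\le\rho$, if the constant $A$ in Lemma 4 is large enough. Each trial therefore ends in a meeting with conditional probability at least $R^{-\beta}\ell^{-C}$. No trial begins after such a meeting, so the expected number of trials is at most $R^\beta\ell^C$.

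The conditional expectation of the oscillation of $Y$ during a trial is at most $C\rho$. For the first $n_2$ steps, this follows from Doob's inequality. For the remaining steps, (7) gives $|\epsilon Y|_{\mathbb T}\le C\epsilon\rho=o(1)$. The integer nearest to $\epsilon Y$ cannot change, since $\epsilon Y$ has increments $O(\epsilon)$.

Outside the trials, and between times $n_1$ and $S$, we have $|Y|>R$. There $Y$ cannot change sign in one step, so $|Y|$ has conditional mean increment $O(\epsilon)$. Adding the two kinds of contribution and using (5), we get

$$\mathbb E|Y_S|\le\mathbb E|Y_{n_1}|+C\rho R^\beta\ell^C+C\epsilon tL\le(\delta\sigma+o(1))\sqrt L .$$

By Markov's inequality, case 4 has probability at most $C(\delta^2/t)^{1/3}+o(1)$. This proves the first claim. For the second, let the chains move together after they meet. ∎

We need this conclusion for two pieces of the *same* path. These are dependent, because the earlier piece influences where the later one starts. The total variation bound removes that dependence.

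**Lemma 6 (Self-intersection).** *Let $q'=q'(\epsilon)$ be integers with $q'/L\to a'\in(0,\infty)$, let $\delta_\epsilon\to0$, and fix $t,t_1>0$. With probability $1-o(1)$, the free chain started at $U_0$ has the following property. Whenever*

$$q'\le n\le t_1L\quad\text{and}\quad|\theta(X_n)-\theta(X_{n-q'})|_{\mathbb T}\le\delta_\epsilon s,$$

*there is $m\in[q',n+2tL]$ with $X_m=X_{m-q'}$.*

*Proof.* We may assume $t<a'/4$. Put $k=\lfloor tL\rfloor$. Say that two paths $(x_i)$ and $(x_i')$, $0\le i\le2k$, form a *near miss* if $|\theta(x_i)-\theta(x'_i)|_{\mathbb T}\le\delta_\epsilon s$ for some $i\le k$, but $x_i\ne x_i'$ for every $i\le 2k$. By Lemma 5 and the strong Markov property, two independent free chains form a near miss with probability $o(1)$, uniformly in their initial laws.

The range $[q',t_1L]$ is covered by a bounded number of windows $[j,j+k]$ with $q'\le j\le t_1L$. It suffices to show, for each such $j$, that the early path $(X_{j-q'+i})$ and the late path $(X_{j+i})$ form a near miss with probability $o(1)$.

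The early path ends at time $j'=j-q'+2k$, and $j-j'\ge tL$. Fix $A,\delta>0$. By (9), outside an event of probability at most $Ct_1/A^2$, the phase $\theta(X_{j'})$ lies in a deterministic arc of length $2As$. Split this arc into $\lceil2A/\delta\rceil$ arcs of length at most $\delta s$. For each of them that contains the phase of a grid point of $\Omega$, choose one such point as a representative.

Condition on the chain up to time $j'$. By Lemma 5, replacing $X_{j'}$ by the representative of its arc changes the law of the late path by at most $C(\delta^2/t)^{1/3}+o(1)$ in total variation. A chain launched at time $j'$ from any *fixed* representative is independent of the early path. Summing over the representatives, we bound the probability of a near miss by

$$\frac{Ct_1}{A^2}+C(\delta^2/t)^{1/3}+o(1)+\lceil2A/\delta\rceil\,o(1).$$

Let $\epsilon\to0$, then $\delta\to0$ and $A\to\infty$. ∎

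We can now describe the limit. Let $B$ be standard Brownian motion and let $\Lambda\subset\mathbb R^2$ be a lattice of covolume one. For $v=(a',b')\in\Lambda$ with $a'>0$, put

$$\tau_v=\inf\{t\ge a':B(t)-B(t-a')=b'\},\qquad \tau=\min_v\tau_v .$$

Thus $\tau$ is the first time at which the graph of $B$, projected to the torus $\mathbb R^2/\Lambda$, meets itself.

Almost surely $a'<\tau_v<\infty$ for every $v$. Indeed, $B(a')\neq b'$, and the increments of $B$ over consecutive intervals of length $a'$ fall on both sides of $b'$. Only finitely many $\tau_v$ lie below any given bound, so the minimum is attained.

The minimising vector, which we call $(a,b)$, is unique. Two distinct minimisers would have different first coordinates $a'<a''$, and their difference would give an intersection at the earlier time $\tau-a'$.

Define the continuous path $W$ by $W=B$ on $[0,\tau]$ and $W(t+a)=W(t)+b$ for $t\ge\tau-a$.

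**Theorem 1 (Limit law).** *Make the assumptions of Section 2. Let $\Lambda$ be independent of $B$ and distributed according to the Haar probability measure on lattices of covolume one. Then*

$$\Big(\frac\nu L,\ \frac qL,\ \frac{p-q\alpha}{s},\ \Big(\frac{\xi_{Lt}}{s}\Big)_{t\ge0}\Big)\ \longrightarrow\ (\tau,a,b,W)$$

*in law, with linear interpolation and locally uniform convergence in the last entry. Almost surely $0<a<\tau<\infty$ and $b\neq0$. In particular,*

$$\frac{K^{1/3}}{(\sigma\epsilon)^{4/3}}\,\lim_{n\to\infty}\frac{\xi_n}{n}\ \longrightarrow\ \frac ba\qquad\text{in law}.$$

*Proof.* The possible values of $(q/L,(p-q\alpha)/s)$ lie in the lattice

$$\Lambda_\epsilon=\{(js,(k-jx)/s):j,k\in\mathbb Z\},\qquad x=K\alpha(h),$$

which has covolume one. We work along an arbitrary sequence $\epsilon\to0$.

Suppose first that $h=h(\epsilon)$ is deterministic and that $\Lambda_\epsilon$ converges to a fixed lattice $\Lambda$. By Lemma 3 and Skorokhod's representation theorem, we may assume that $B_\epsilon(t)=\xi^X_{Lt}/s$ converges to $B$ locally uniformly, almost surely. Each chain is realised on the same probability space by sampling it conditionally on $B_\epsilon$.

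Suppose that $\nu/L\to t'<\infty$ along a subsequence. The vectors

$$\Big(\frac qL,\frac{p-q\alpha}{s}\Big)=\Big(\frac qL,\ B_\epsilon\Big(\frac\nu L\Big)-B_\epsilon\Big(\frac{\nu-q}L\Big)\Big)$$

are then bounded, nonzero elements of $\Lambda_\epsilon$. Any limit point $(a',b')$ is a nonzero element of $\Lambda$ with $0\le a'\le t'$ and $b'=B(t')-B(t'-a')$. This forces $a'>0$. Hence $t'\ge\tau$, and if $t'=\tau$ then $(a',b')=(a,b)$.

For the opposite inequality, fix $v=(a',b')\in\Lambda$ with $a'>0$. Choose $(q'/L,(p'-q'\alpha)/s)\in\Lambda_\epsilon$ converging to $v$, where $q'\in K\mathbb Z$. At $n=\lceil L\tau_v\rceil$, we have almost surely

$$s^{-1}|\theta(X_n)-\theta(X_{n-q'})|_{\mathbb T}\le s^{-1}\big|\xi^X_n-\xi^X_{n-q'}-(p'-q'\alpha)\big|\to0 .$$

For some deterministic $\delta_\epsilon\to0$, the left-hand side is therefore at most $\delta_\epsilon$ with probability $1-o(1)$. Lemma 6, with $t_1$ arbitrarily large, gives $\mathbb P(\nu/L>\tau_v+3t)\to0$ for every $t>0$.

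There are countably many $v$, so $\nu/L\to\tau$ in probability. By the preceding identification of limit points, the lattice vector converges in probability to $(a,b)$. By (8), the path converges to $W$.

Now let $h$ be random. As $x$ varies, $\Lambda_\epsilon$ traces a closed horocycle of length $s^{-2}$. We use the following case of Strömbergsson's theorem [19]. As $s\to0$, the average of any bounded continuous function of this lattice over an $x$-interval of length at least $s^{1-\eta}$ tends to its Haar average, uniformly in the interval.

Since $\alpha'(h)=1/P+o(1)$, the density of $x$ is $1+o(1)$ times the uniform density on an interval. The length of that interval is at least

$$cKh_0=csLh_0\ge cs\epsilon^{-\eta}\ge s^{1-\eta},$$

where we used $s\ge c\epsilon^{2/3}$. Thus $\Lambda_\epsilon$ converges in law to a Haar random lattice. A second use of Skorokhod's theorem, with dominated convergence, reduces the claim to the deterministic case. Finally, almost every lattice has no nonzero horizontal vector, so $b\ne0$. ∎

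*Remark 1.* Encoding a random rotation by a random lattice is a standard device; see [16]. A related interplay between diffusion and rational approximation governs the winding of non-intersecting lattice paths on a torus [13].

**Theorem 2 (Size of the round-off error).** *Make the assumptions of Section 2. Let $M=M(\epsilon)$ be integers with $Mh_0\ge\ell^3$ and $M\epsilon^{4/3}K^{-1/3}\to0$. Then*

$$\|U_M-\bar U_M\|\asymp\mathcal E:=\epsilon\sqrt M+\epsilon^{4/3}K^{-1/3}M .$$

*Proof.* By (8), the sequence $\xi_n-n(p/q-\alpha)$ takes all its values by time $\nu$. Theorem 1 therefore gives

$$\sup_{n\ge0}|\xi_n-n(p/q-\alpha)|\lesssim s,\qquad |p/q-\alpha|\asymp s/L. \tag{12}$$

We claim that $|\xi_M|\asymp\mathcal E$. Passing to subsequences, we may assume that $M/L\to t\in[0,\infty]$.

If $t=0$, then $\nu>M$ with probability $1-o(1)$, and Lemma 3 applies. If $t=\infty$, the claim follows from (12). If $0<t<\infty$, then $\xi_M/s\to W(t)$ in law. Given $\Lambda$, the value $W(t)$ is one of the countably many variables $B(t-ka')+kb'$, with $(a',b')\in\Lambda$, $a'>0$ and integers $0\le k\le t/a'$. Each is almost surely nonzero. This proves the claim.

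By (6),

$$\theta(U_M)-\theta(\bar U_M)=\xi_M+O(\epsilon+M\epsilon^2)\pmod 1,$$

and the remainder is $o(\mathcal E)$.

Since $\tau>a$, we have $n_1\le\nu-q<\nu\le\epsilon^{-2}$ with probability $1-o(1)$. Lemma 2 and periodicity then give $w(U_n)\le\ell$ for all $n\ge n_1$, again with probability $1-o(1)$. On this event,

$$d(U_M)+d(\bar U_M)\le C\epsilon R\ell=o(\mathcal E).$$

As $\mathcal E\to0$, the theorem follows from (7). ∎

*Remark 2.* A lower bound in probability implies the same lower bound for the root mean square. So an estimate $C\epsilon\sqrt{T/h}$ fails in this model as soon as $M/L\to\infty$, by a factor at least $c\sqrt{M/L}$ in the range of Theorem 2. For $K=1$ this factor can be almost as large as $\epsilon^{-1/3}$.

We turn to the total error, where the discretisation error could conceivably offset the drift. For a fixed, sufficiently small tolerance $\mathrm{TOL}>0$, define the computability

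$$T_\epsilon=\inf\{nh:\|U_n-u(nh)\|>\mathrm{TOL}\}.$$

**Theorem 3 (Computability).** *Under the assumptions of Section 2,*

$$\min\{h^{-r},\,hK^{1/3}\epsilon^{-4/3}\}\ \lesssim\ T_\epsilon\ \lesssim\ hK^{1/3}\epsilon^{-4/3}.$$

*If the error of the method in the period has order exactly $r$, that is, $|\alpha-h/P|\ge ch^{r+1}$, then $T_\epsilon\asymp\min\{h^{-r},hK^{1/3}\epsilon^{-4/3}\}$.*

*Proof.* Put $\omega=p/q-h/P$. By (12), $|\omega|\lesssim s/L+h^{r+1}$.

We next show that $|\omega|\gtrsim s/L$. For a given denominator $q'$, the probability that $|h/P-p'/q'|\le\delta s/L$ for some integer $p'$ is at most $C(q'h_0+1)\delta s/(Lh_0)$. Sum this over the positive multiples $q'$ of $K$ up to $AL$, where $A\ge1$. Since $Lh_0\ge1$ and $Ls=K$, the sum is at most $CA^2\delta$. The claim follows because $q\lesssim L$.

If $|\alpha-h/P|\ge ch^{r+1}$, we also get $ch^{r+1}\le|\omega|+|p/q-\alpha|\lesssim|\omega|$. It thus remains to prove that $T_\epsilon\asymp h/|\omega|$.

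The function $\theta$ converges uniformly to the asymptotic phase of (1). Together with (12), this shows that $\theta(U_n)-\theta(u(nh))$ equals $n\omega$ modulo one, up to an error that tends to zero in probability, uniformly in $n$. The left inequality in (7), at $n=\lceil1/(4|\omega|)\rceil$, gives $T_\epsilon\lesssim h/|\omega|$ when $\mathrm{TOL}$ is small.

On a fixed interval $[0,T_1]$, the error is $O(h^r+\epsilon/h)=o(1)$. For $nh\ge T_1$, (7) and (11) bound it by $C(n|\omega|+e^{-cT_1})$, plus a term that tends to zero in probability, uniformly in $n$. Choosing $T_1$ large gives $T_\epsilon\gtrsim h/|\omega|$. ∎

*Remark 3.* For the free chain, (9) and Doob's inequality give $\mathbb E\max_{n\le M}|\xi^X_n|\le C(\epsilon\sqrt M+\epsilon^2M)$. The last paragraph of the proof then yields $T_\epsilon\gtrsim\min\{h^{-r},h\epsilon^{-2}\}$. The loss in Theorem 3 is therefore due entirely to the reuse of errors.

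*Remark 4.* Periodicity alone does not force the exponent $4/3$. Let $Q=c/\epsilon$ with $c$ small. Dirichlet's theorem gives a fraction with $q'\le Q$ and $|\alpha-p'/q'|\le1/(q'Q)$. A union bound as above shows that $q'\gtrsim Q$. Round the points of $\Gamma_h$ with phases $j/q'$ to distinct grid points $x_j$, and map $x_j$ to $x_{j+p'}$, with indices modulo $q'$. This deterministic rule has local errors $O(\epsilon)$, yet its drift per step on this cycle is $\lesssim\epsilon^2$. It is built from global knowledge of the phase. Some hypothesis on the rounding, such as ours, is thus necessary.

## 4 An example: the Van der Pol oscillator

For each fixed $\mu>0$, the system

$$\dot u_1=u_2,\qquad \dot u_2=\mu(1-u_1^2)u_2-u_1$$

has an exponentially stable cycle that attracts every nonzero initial value. The theorems therefore apply, in particular to the data $\mu=10^3$, $u_0=(2,0)$ used in [12]. The conclusions below are asymptotic, with constants that depend on $\mu$. We report no numerical experiments.

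### 4.1 Dependence on the step size

Here $N=2$, so (4) allows $h_0=\epsilon^\gamma$ for every $0<\gamma<2/3$. For $r\ge2$, this includes the step size $\epsilon^{1/(r+1/2)}$ at which the two error terms of [12] balance on a fixed interval.

Take $K=1$. Throughout this range, the square-root law lasts for order $\epsilon^{-2/3}$ steps, regardless of the step size and of the order of the method. Afterwards, and until it saturates, the round-off error is proportional to $h^{-1}$. This is the dependence on $h$ of the worst-case bound in [12, Corollary 1], with $\epsilon^{4/3}$ in place of $\epsilon$.

### 4.2 Computability and the best step size

Let $r\ge3$, and suppose that the error in the period has order exactly $r$. By Theorem 3, the best step size in the range (4) and the resulting computability are

$$h\asymp(\epsilon^4/K)^{1/(3r+3)},\qquad T_\epsilon\asymp(K/\epsilon^4)^{r/(3r+3)} .$$

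With $K=1$ and $n_{\rm mach}=-\log_{10}\epsilon$ digits, this reads

$$\log_{10}T_\epsilon=\frac43\cdot\frac{r}{r+1}\,n_{\rm mach}+O(1)\qquad\text{in probability}.$$

By Remark 3, independent errors with $h\asymp\epsilon^{2/(r+1)}$ achieve the coefficient $2$ in place of $4/3$. To reach a given final time, the reproducible computation thus needs asymptotically half as many digits again as this independent-error estimate suggests.

## 5 Conclusions

For unbiased random rounding attached to the states of a fixed-point grid, and for typical step sizes in the range (4), we have located the end of the square-root law on a stable limit cycle. It holds for order $\epsilon^{-2/3}$ steps. It is then replaced by a drift of order $\epsilon^{4/3}$ per step, whose limit law depends on the equation only through the mean square of the periodic dual solution. A counter with $K$ states reduces the drift by a factor $K^{1/3}$, so $K$ must approach $\epsilon^{-2}$ to recover the horizon $h\epsilon^{-2}$.

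The proofs do not cover smaller or variable step sizes, or floating-point grids. Whether the same law holds for round-to-nearest arithmetic, once systematic biases have been removed, remains open.
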